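# On-Line Timing Control of Switched-Mode Systems under Small Noise: How Many Newton Updates Are Needed, and When

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how often an on-line switching-time algorithm must consult its state observer. We consider smooth autonomous modes in a fixed order, with $N$ switches near a nondegenerate optimal schedule. The initial uncertainty and the output noise are Gaussian and of small size $\varepsilon$, the output is informative at every switch, and computing time is neglected. We show that $N\log_2\ln(1/\varepsilon)+O(1)$ adaptively timed updates, each a single Newton step, bring the expected cost within $O(\varepsilon^4)$ of that of the best output feedback, and that no algorithm does so with fewer. Periodic updating needs at least order $\varepsilon^{-2}$ updates. For budgets from one update per switch up to this threshold, we find the least possible loss asymptotically, including its constant.**

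## I. Introduction

The optimization of switching times for a given sequence of modes is a basic problem in hybrid control, and both first-order and second-order algorithms are available for it [7], [15], [18]. When the state must be estimated, the optimization has to proceed on line. Reference [1] does this by following the optimizer of the estimated cost-to-go continuously. Wardi, Ding, Egerstedt, and Azuma [17] instead take one Newton step every $\Delta t$ seconds and bound the error of a step; see also [6], and [5] for the related real-time iterations in predictive control.

In [17] the updates are equally spaced, and $\Delta t$ trades accuracy against computation. A switching time, however, is its own deadline. An update made long before it is soon outdated, one made after it comes too late, and the deadline itself is known only through the observer. We therefore ask how many updates are needed, and when they should be made.

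We answer this near a nondegenerate optimal schedule with $N$ switches, for Gaussian initial uncertainty and output noise of size $\varepsilon$, and under the smoothness and informativeness conditions in Assumptions 2.1–2.3. Let $R(K)$ be the least excess expected cost, relative to the best output feedback, that can be achieved with $K$ updates. For fixed $k\ge1$ and $\varepsilon\to0$, our main result gives

$$R(kN)\;\sim\;C_k\,\varepsilon^{4-2^{1-k}}\big(\ln(1/\varepsilon)\big)^{1-2^{-k}}, \tag{1}$$

with an explicit constant $C_k$. One, two, and three updates per switch thus give the exponents $3$, $7/2$, and $15/4$. The result also allows $k$ to grow, and it shows that $R(K)=O(\varepsilon^4)$ if and only if $K\ge N\log_2\ln(1/\varepsilon)-O(1)$. The same accuracy requires at least order $\varepsilon^{-1}$ update instants if they are fixed in advance, and at least order $\varepsilon^{-2}$ if they are periodic.

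The benchmark $\varepsilon^4$ is the known order of suboptimality of certainty-equivalent control in smooth, fully observed problems [8], [12]. General suboptimality bounds under partial observation appear in [3]. Our first step establishes the fourth order for nonlinear switched systems under output feedback, where the schedule also affects the quality of the estimates. More generally, it reduces the excess cost of an arbitrary policy to the mean-square amounts by which the switches miss certain drifting Gaussian processes.

The closest precedent for our second step is Bartroff's work [2] on sampling a Brownian motion with drift until it crosses a level. From it we take the iterated $\sqrt{x\ln x}$ spacing, an induction based on Jensen's inequality, and the idea of a stage-by-stage lower bound in probability. The risk in [2] is expected overshoot plus a price per stage, in a regime with a bounded number of stages. Here the loss is quadratic, a hard budget is shared by coupled switches, and the number of stages may diverge. Doubly logarithmic counts also occur in batched bandits [13] and in re-solving schemes for resource allocation [4], [10]. Our algorithm is self-triggered in the sense of [9]. We know of no earlier determination of the number of updates required for timing control.

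Section II formulates the problem. Section III presents the reduction, the algorithm, and the matching lower bound, and Section IV concludes the paper.

## II. Problem Formulation and Previous Results

Let $\tau=(\tau_1,\ldots,\tau_N)$, $\tau_0=0$, and $\tau_{N+1}=T$. The system and its cost are

$$\dot x=f_i(x)\ \text{ on }[\tau_{i-1},\tau_i),\qquad J(x_0,\tau)=\int_0^TL(x)\,dt, \tag{2}$$

where $x(0)=x_0\in R^n$. The initial state and the output $Y$ satisfy

$$x_0=x^*+\varepsilon\xi,\qquad dY=h_i(x)\,dt+\varepsilon\,dW\ \text{ on }[\tau_{i-1},\tau_i), \tag{3}$$

where $\xi$ is a standard Gaussian vector and $W$ is an independent Brownian motion.

*Assumption 2.1:* The functions $f_i$, $h_i$, and $L$ are $C^\infty$. Every derivative of $f_i$ and $h_i$ of order at least one is bounded, and $L$ has polynomial growth.

*Assumption 2.2:* The function $J(x^*,\cdot)$ has a stationary point $\tau^*$ with $0<\tau_1^*<\cdots<\tau_N^*<T$ and a positive-definite Hessian.

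Write $\tau_{<i}=(\tau_1,\ldots,\tau_{i-1})$, and similarly $\tau_{\le i}$. Near $(x^*,\tau^*)$ we eliminate the switching times in reverse order. Set $V_N=J$. Let $\Theta_i(x,\tau_{<i})$ be the local minimizer of $V_i(x,\tau_{<i},\cdot)$, and let $V_{i-1}(x,\tau_{<i})$ be the minimum value. Schur complements of a positive-definite matrix are positive definite, so the implicit function theorem makes all of these functions smooth. Taylor's formula with integral remainder, applied to each $V_i-V_{i-1}$, gives

$$J(x,\tau)=V_0(x)+\frac12\sum_{i=1}^ND_i(x,\tau_{\le i})\big(\tau_i-\Theta_i(x,\tau_{<i})\big)^2, \tag{4}$$

with $D_i$ smooth and $d_i:=D_i(x^*,\tau^*_{\le i})>0$.

As in [17], the analysis is local. We fix a sufficiently small $\delta>0$ and confine $\tau$ to the box $\mathcal B=\prod_i[\tau_i^*-\delta,\tau_i^*+\delta]$. In particular, (4) and $D_i\ge d_i/2$ hold on $\mathcal B$ for $x$ near $x^*$.

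A *policy* is a $\mathcal B$-valued vector of stopping times of the output filtration $\mathcal F_t$. Its *regret* $\mathcal R$ is $EJ(x_0,\tau)$ minus the infimum of this expectation over all policies.

We use the standard weak formulation of (3). Let $\varepsilon Z_t$ be $Y_t$ minus the noiseless output of a model started at $x^*$ and run with the same schedule. Then $dZ=g_t(\xi)dt+dW$, where $\varepsilon g_t(u)$ is the difference between the values of $h_i$ along the trajectories from $x^*+\varepsilon u$ and from $x^*$. Under a reference measure, $Z$ is a Brownian motion that generates $\mathcal F_t$ and is independent of $\xi$. The true measure has density $\Lambda_T(\xi)$, where

$$\Lambda_t(u)=\exp\Big(\int_0^tg(u)^TdZ-\frac12\int_0^t|g(u)|^2dt'\Big). \tag{5}$$

Let $G_t(x)$ be the Jacobian of $h_i(x(t))$ with respect to the initial state $x$, and write $G_t=G_t(x^*)$. Our observer is the linearized Kalman filter

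$$P_t=\Big(I+\int_0^tG^TG\,dt'\Big)^{-1},\qquad M_t=P_t\int_0^tG^TdZ. \tag{6}$$

Its estimate $\hat x_0(t)$ of the initial state is the projection of $x^*+\varepsilon M_t$ onto the ball of radius $\sqrt\varepsilon$ about $x^*$. Propagating $\hat x_0(t)$ to time $t$ gives an estimate of the current state. The resulting cost-to-go, as used in [1], [17], differs from $J(\hat x_0(t),\cdot)$ by a term that does not depend on the future switching times.

The *tracking policy* makes switch $i$ at the first $t\ge\tau_i^*-\delta$ with $t\ge\Theta_i(\hat x_0(t),\tau_{<i})$. It is the exact form of the scheme in [1], and it consults the observer continuously.

An *update policy* proceeds by a finite sequence of events, each of which is an update or a switch. At an update at time $t$, the scheduler receives the entire output record up to $t$. As an $\mathcal F_t$-measurable decision, it then fixes the time of the next update, if any, and all the switches that precede it. The first such decision is made at time $0$ without data and is not counted. We let $R(K)$ be the infimum of the regret over update policies with at most $K$ updates. No restriction is placed on the observer or the computations that such a policy uses.

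Finally, let $q_i=\nabla_x\Theta_i(x^*,\tau_{<i})$. With all quantities evaluated for $\tau=\tau^*$, define

$$\rho_i=|G_{\tau_i^*-}P_{\tau_i^*}q_i|,\qquad s_i^2=q_i^T(P_{\tau_{i-1}^*}-P_{\tau_i^*})q_i. \tag{7}$$

Thus $\varepsilon\rho_i$ is the volatility of the estimated $i$th switching time just before that switch, and $\varepsilon s_i$ is the standard deviation of its revision during mode $i$.

*Assumption 2.3:* $\rho_i>0$ for every $i$.

This says that the output is still informative about each switching time as it arrives. It implies $s_i>0$.

## III. On-Line Algorithm and Its Optimality

Assumptions 2.1–2.3 are in force throughout this section, and $\varepsilon$ is small. Constants do not depend on $\varepsilon$, on the policy, or on the number of updates. A random variable is $O_*(\varepsilon^j)$ if its $L^p$ norm is $O(\varepsilon^j)$ for every finite $p$.

The innovation $\nu_t=Z_t-\int_0^tE[g_{t'}(\xi)|\mathcal F_{t'}]\,dt'$ is an $\mathcal F_t$-Brownian motion [11]. Let $G^i$ and $P^i$ correspond to the schedule that switches at $\tau_{<i}$ and then stays in mode $i$. Define the *time to go*

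$$X_i(t)=\Theta_i(x^*,\tau_{<i})+\varepsilon q_i^T\int_0^tP^i(G^i)^Td\nu-t, \tag{8}$$

and let $\beta_i(t)=G_t^iP_t^iq_i$. Suppose that $\sigma$ is a stopping time, and that $\tau_{<i}$ and $\sigma'\ge\sigma$ are $\mathcal F_\sigma$-measurable. Then, conditionally on $\mathcal F_\sigma$,

$$X_i(\sigma')-X_i(\sigma)\ \sim\ \mathcal N\Big(\sigma-\sigma',\ \varepsilon^2\int_\sigma^{\sigma'}|\beta_i|^2dt\Big). \tag{9}$$

Suppose further that $\tau_{<i}=\tau^*_{<i}+O(\sqrt\varepsilon)$. For $t=\tau_i^*+O(\sqrt\varepsilon)$ and $t_0=\tau_{i-1}^*+O(\sqrt\varepsilon)$, continuity and the identity $\dot P=-PG^TGP$ give

$$|\beta_i(t)|^2=\rho_i^2+o(1),\qquad\int_{t_0}^{t}|\beta_i|^2dt'=s_i^2+o(1). \tag{10}$$

The accuracy of linearized filters under small noise is a classical subject [14]. We need the following form of it, which holds uniformly over policies and stopping times. We write $E_\sigma$ for conditional expectation given $\mathcal F_\sigma$, and $G_t'[\xi]$ for the derivative of $G_t(x)$ at $x^*$ in the direction $\xi$.

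*Lemma 3.1:* For a stopping time $\sigma\le T$, let $e=\xi-M_\sigma$, $P=P_\sigma$, $U=\int_0^\sigma G^TdW$, and

$$\Xi=\int_0^\sigma G'[\xi]^TdW-\frac12\int_0^\sigma G^TG'[\xi]\xi\,dt.$$

Then $e=P(\xi-U)+O_*(\varepsilon)$, the first and third conditional moments of $e$ given $\mathcal F_\sigma$ are $O_*(\varepsilon)$, and

$$E_\sigma[ee^T]=P+\varepsilon PE_\sigma[\Xi e^T]+O_*(\varepsilon^2). \tag{11}$$

Moreover,

$$\sup_{t\le\tau_i}\big|\Theta_i(\hat x_0(t),\tau_{<i})-t-X_i(t)\big|=O_*(\varepsilon^2). \tag{12}$$

*Proof:* Let $\Phi$ be bounded and $\mathcal F_\sigma$-measurable. The Jacobian of $g_t(u)$ is $G_t(x^*+\varepsilon u)$, which is bounded and has bounded derivatives. We may therefore differentiate (5) under the reference expectation, obtaining

$$\nabla_uE[\Phi\,|\,\xi=u]=E\Big[\Phi\int_0^\sigma G(x_0)^TdW\,\Big|\,\xi=u\Big].$$

Put $S=\xi-\int_0^\sigma G(x_0)^TdW$. Gaussian integration by parts (Stein's identity [16]) now gives

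$$E_\sigma[F(\xi)S]=E_\sigma[\nabla F(\xi)] \tag{13}$$

for every polynomial $F$. By linearity, its coefficients may be $\mathcal F_\sigma$-measurable.

By (6) and Taylor's formula,

$$P^{-1}e=\xi-U-\int_0^\sigma G^T\big(g(\xi)-G\xi\big)dt=S+\varepsilon\Xi+O_*(\varepsilon^2).$$

This proves the first assertion. The three assertions on moments follow from (13), taking for $F$ the constant $1$, a component of $e$, and a product of two components of $e$.

Taking $\sigma=t$ shows that $E_t[g_t(\xi)]=G_tM_t+O_*(\varepsilon)$. Since $dM=PG^T(dZ-GM\,dt)$, it follows that

$$\sup_t\Big|M_t-\int_0^tPG^Td\nu\Big|=O_*(\varepsilon).$$

Also $\sup_t|M_t|=O_*(1)$, so the projection that defines $\hat x_0$ changes it by $O_*(\varepsilon^j)$ for every $j$, uniformly in $t$. Linearizing $\Theta_i$ in $x$ gives (12). ■

The next result expresses the regret in terms of the misses $X_i(\tau_i)$. Write $\hat D_i=D_i(\hat x_0(\tau_i),\tau_{\le i})$, and define

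$$\mathcal M^2=\sum_{i=1}^NE\big[\hat D_iX_i(\tau_i)^2\big],\qquad\omega^2=E|\tau-\tau^*|^2.$$

*Proposition 3.1:* Uniformly over all policies, $\omega=O(\mathcal M+\varepsilon)$ and

$$\mathcal R=\tfrac12\mathcal M^2+O(\varepsilon^2\mathcal M+\varepsilon^4). \tag{14}$$

The tracking policy has regret $O(\varepsilon^4)$.

*Proof:* Let $\psi_i(x,\tau_{\le i})$ be $\sqrt{D_i}\,(\tau_i-\Theta_i)$, multiplied by a smooth cutoff in $x$ that equals one near $x^*$. By (4), the polynomial growth of $J$, and the Gaussian tails of $\xi$,

$$EJ=c_0(\varepsilon)+\frac12\sum_iE\psi_i(x_0,\tau_{\le i})^2+O(\varepsilon^4), \tag{15}$$

where $c_0(\varepsilon)$ does not depend on the policy. Put $\hat\psi_i=\psi_i(\hat x_0(\tau_i),\tau_{\le i})$ and $\Psi^2=\sum_iE\hat\psi_i^2$. By (12), $\Psi=\mathcal M+O(\varepsilon^2)$.

Fix $i$ and apply Lemma 3.1 with $\sigma=\tau_i$, writing $M=M_\sigma$. Let $\kappa$ and $B$ be the gradient and the Hessian of $\psi_i$ in $x$ at $x^*$. Like $P$, they are smooth functions of $\tau_{\le i}$, and hence are $\mathcal F_\sigma$-measurable. We have $\psi_i(x_0,\tau_{\le i})=\hat\psi_i+\varepsilon\Delta$, where

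$$\Delta=\kappa^Te+\varepsilon\,e^TBM+\frac\varepsilon2e^TBe+O_*(\varepsilon^2).$$

The lemma gives $E_\sigma\Delta=O_*(\varepsilon)$ and

$$\begin{aligned}E\Delta^2={}&E[\kappa^TP\kappa]+2\varepsilon E[\kappa^TPBM]\\&+\varepsilon E[\kappa^TP\,\Xi(\xi-U)^TP\kappa]+O(\varepsilon^2).\end{aligned}\tag{16}$$

We claim that the second and third expectations on the right are $O(\varepsilon+\omega)$. Replacing $\kappa$, $P$, and $B$ by their values at $\tau^*$ changes each of them by $O(\omega)$. For the second, it then suffices to note that $EM=-Ee=O(\varepsilon)$.

For the third, consider the two parts of $\Xi$. The stochastic integral has zero mean given $\xi$. Its product with $U^T$ has mean $E\int_0^\sigma G'[\xi]^TG\,dt$. This integral is linear in $\xi$, with coefficients that are Lipschitz in $\tau$, so its mean is $O(\omega)$. The other part of $\Xi$ is quadratic in $\xi$, again with Lipschitz coefficients. Once these are frozen at $\tau^*$, at a cost of $O(\omega)$, it is uncorrelated with $\xi$ by parity and with $U$ because $E[U|\xi]=0$. This proves the claim.

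Next, we have $\tau_i=\Theta_i(\hat x_0(\tau_i),\tau_{<i})+\hat\psi_i\hat D_i^{-1/2}$. Induction on $i$ gives $\omega=O(\Psi+\varepsilon)$. Since $\Psi$ is bounded, also $\omega^2=O(\Psi+\varepsilon^2)$. Now linearize $\Theta_i$ at $(x^*,\tau^*_{<i})$ in the same identity and take expectations. Using $EM_{\tau_i}=O(\varepsilon)$, another induction gives $|E\tau-\tau^*|=O(\Psi+\varepsilon^2)$. Therefore $E[\kappa^TP\kappa]$ differs from its value at $\tau^*$ by $O(\Psi+\varepsilon^2)$.

Substituting these estimates in (15), we obtain

$$EJ=c_1(\varepsilon)+\tfrac12\Psi^2+O(\varepsilon^2\Psi+\varepsilon^4),$$

with $c_1(\varepsilon)$ independent of the policy. Every policy thus costs at least $c_1(\varepsilon)-O(\varepsilon^4)$. Under the tracking policy, each $\Theta_i(\hat x_0(t),\tau_{<i})$ is continuous in $t$ and stays within $O(\sqrt\varepsilon)$ of $\tau_i^*$, so $\Psi=0$. The optimal cost is therefore $c_1(\varepsilon)+O(\varepsilon^4)$, and all the assertions follow. ■

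We first apply this to update instants that are chosen in advance.

*Proposition 3.2:* Suppose that all the updates of an update policy lie in a deterministic finite set having at most $m\ge1$ points in any interval of length $\varepsilon$. Then $\mathcal R\ge c\,\varepsilon^3/m-C\varepsilon^4$, for constants $c,C>0$.

*Proof:* Let $w=c_2\varepsilon/m$, with $c_2>0$ small. We may assume that $w\ge\varepsilon^2$, since otherwise the assertion follows from $\mathcal R\ge0$. As $\delta$ is small, $|\beta_1|\ge\rho_1/2$ within $2\delta$ of $\tau_1^*$.

For points $t$ of the given set within $3\delta/2$ of $\tau_1^*$, the variable $X_1(t)$ is Gaussian with mean $\tau_1^*-t$ and variance of order exactly $\varepsilon^2$. The sum of the densities of these variables is therefore at most $Cm/\varepsilon$ everywhere.

Let $O_t$ be the largest deviation of the martingale part of $X_1$ on $[t,t+w]$ from its value at $t$. It is independent of $X_1(t)$, and $\Pr(O_t>y)\le2\exp(-cy^2/w^2)$ because $\varepsilon^2w\le w^2$. If $\tau_1\in[t,t+w]$ and $|X_1(\tau_1)|\le w$, then $|X_1(t)|\le2w+O_t$. Summed over $t$, the probabilities of these events are at most $C'mw/\varepsilon$, which is at most $1/2$ for small $c_2$.

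Hence, with probability at least $1/2$, either $|X_1(\tau_1)|>w$ or no update occurs in $[\tau_1-w,\tau_1]$. Apply (9) at the last update before the switch, or at time $0$ if there is none. This gives $EX_1(\tau_1)^2\ge c\min\{w^2,\varepsilon^2w\}=c\,\varepsilon^2w$, and (14) completes the proof. ■

Regret $O(\varepsilon^4)$ thus requires $m$ to be at least of order $1/\varepsilon$. For periodic updates $m\le1+\varepsilon/\Delta t$, so it requires $\Delta t=O(\varepsilon^2)$.

We now time the updates adaptively. Suppose that $k\ge1$ updates are allotted to switch $i$. We number them backwards, $l=k,\ldots,1$, and set

$$\lambda=2^{1-k}\ln(1/\varepsilon),\qquad z_l=\sqrt{2(2^l-1)\lambda}. \tag{17}$$

Each update precedes the currently planned switch by about $z_l$ standard deviations of the coming revision.

*Algorithm 3.1:* Fix $a>1$. Start with the plan $p=\tau^*$ and $t=0$. For $i=1,\ldots,N$, perform the following steps for $l=k,\ldots,1$, where $k$ may depend on $i$ and $t$ denotes the time of the latest update.

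*Step 1.* Set $b_l=s_i\varepsilon$ if $l=k$, and $b_l=\rho_i\varepsilon\sqrt{p_i-t}$ otherwise. Wait until $t:=\max\{t,\ p_i-az_lb_l\}$.

*Step 2.* Read $\hat x_0(t)$ and take one Newton step. That is, replace $(p_i,\ldots,p_N)$ by the minimizer of the second-order Taylor polynomial of $J(\hat x_0(t),\cdot)$ at $p$, with $p_{<i}$ fixed and subject to $p_i\ge t$.

*Step 3.* If $p_i=t$ or $l=1$, commit to $\tau_i=p_i$ and proceed to the next $i$.

For the analysis we suppress the index $i$ and define

$$\eta=\rho_i^2\varepsilon^2,\qquad u_{k+1}=\frac{s_i^2}{\rho_i^4\varepsilon^2},\qquad u_l=z_l\sqrt{u_{l+1}}. \tag{18}$$

Update $l$ will typically occur about $\eta u_l$ seconds before the switch. From here on, $o(1)$ refers to $\lambda\to\infty$, which forces $\varepsilon\to0$, and it is uniform in $k$ and $l$. Solving (18) gives $\ln u_l=2^{l-1}\lambda+O(l+\ln\lambda)$. Consequently,

$$\ln\frac{u_{l+1}}{u_1}=(1+o(1))\frac{z_l^2}2,\qquad\frac{u_l}{u_{l+1}}=o(1),\qquad u_1\to\infty. \tag{19}$$

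We also have $\eta u_l\le\eta u_k=z_ks_i\varepsilon=o(\sqrt\varepsilon)$ for $l\le k$, and $\sum_l\exp(-cz_l^2)=o(1)$ for each $c>0$.

*Proposition 3.3:* Suppose that $\lambda\to\infty$ for every switch. Then Algorithm 3.1 satisfies

$$E\big[\hat D_iX_i(\tau_i)^2\big]\le(a^5+o(1))\,d_i\eta^2u_1.$$

*Proof:* We first bound the Newton error. Let $\alpha=\sup_t|\hat x_0(t)-x^*|$, so that $\alpha\le\sqrt\varepsilon$ and $\alpha=O_*(\varepsilon)$. Suppose that $p=\tau^*+O(\alpha)$. At distance $O(\alpha)$ from $p$, the gradients of $J$ and of its Taylor polynomial differ by $O(\alpha^2)$. Both functions are uniformly strongly convex there, so the new plan $p'$ satisfies

$$\begin{aligned}p_i'&=\max\{t,\ \Theta_i(\hat x_0(t),p_{<i})+O(\alpha^2)\},\\p_j'&=\Theta_j(\hat x_0(t),p'_{<j})+O(\alpha^2),\qquad j>i.\end{aligned}\tag{20}$$

Since $t\le p_i$, we have $|p_i'-\tau_i^*|\le\max\{|p_i-\tau_i^*|,\ |\Theta_i-\tau_i^*|+O(\alpha^2)\}$. Errors therefore do not accumulate over the updates, and induction on $i$ shows that every plan is $\tau^*+O(\alpha)$. In particular, $\tau\in\mathcal B$ and $\hat D_i=d_i+o(1)$, and all the updates for switch $i$ lie within $O(\sqrt\varepsilon)$ of $\tau_i^*$.

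Write $X=X_i$. Let $t_l$ be the time of update $l$. Let $t_{k+1}$ be the time of the last update for switch $i-1$, or $0$ if $i=1$; note that $\tau_{<i}$ is known at that time. Let $y_l$ be the value of $p_i-t_l$ just after the update at $t_l$. By (12) and (20), there is a single variable $\zeta=O_*(1)$ such that

$$y_l=\big(X(t_l)+O(\varepsilon^2\zeta)\big)^+.$$

Let $\Gamma_l$ be the martingale increment of $X$ over $[t_{l+1},t_l]$. By (9) and (10), it is conditionally a centered Gaussian variable with variance at most $ab_l^2$. For skipped updates set $y_l=b_l=\Gamma_l=0$. If update $l$ takes place, then $y_{l+1}>0$, and hence

$$X(t_l)=\min\{y_{l+1},\ az_lb_l\}+\Gamma_l+O(\varepsilon^2\zeta). \tag{21}$$

If the minimum equals $y_{l+1}$, then no time has passed and $\Gamma_l=0$.

We claim that $Eb_l^2\le a^4\eta^2u_{l+1}$ and $Ey_l\le a^4\eta u_l$. The first bound holds for $l=k$ by (18). For $l<k$ it follows from the second bound at $l+1$, because $b_l^2=\eta y_{l+1}$. Given the first bound, (21) yields

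$$Ey_l\le a(z_l+1)(Eb_l^2)^{1/2}+O(\varepsilon^2)\le(a^3+o(1))\,\eta u_l.$$

This proves the claim by downward induction.

If $y_1>0$, then $X(\tau_i)=\Gamma_0+O(\varepsilon^2\zeta)$, where $\Gamma_0$ is the martingale increment over $[t_1,\tau_i]$. Setting $\Gamma_0=0$ otherwise, we have $E\Gamma_0^2\le a\eta Ey_1\le a^5\eta^2u_1$.

In the remaining case the switch occurs at an update $l$ with $y_l=0$. Then $X(t_l)\le O(\varepsilon^2\zeta)$, and (21) gives $|X(\tau_i)|\le(az_lb_l+\Gamma_l)^-+O(\varepsilon^2\zeta)$. The Gaussian tail bound and (19) give

$$\sum_lE\big[((az_lb_l+\Gamma_l)^-)^2\big]\le\sum_la^5\eta^2u_{l+1}\exp(-az_l^2/2)=o(\eta^2u_1).$$

Since $\varepsilon^4=o(\eta^2u_1)$, the triangle inequality in $L^2$ completes the proof. ■

The next result shows that no timing rule does better, even if it redistributes its updates among the switches as the data arrive. Let $n_i$ be the number of updates between switches $i-1$ and $i$ in the sequence of events.

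*Proposition 3.4:* Let $\lambda\to\infty$, and consider update policies with regret $O(\varepsilon^4u_1)$. Then $\Pr(n_i<k)=o(1)$ and

$$E\big[\hat D_iX_i(\tau_i)^2\big]\ge\big(\Pr(n_i\le k)-o(1)\big)\,d_i\eta^2u_1.$$

*Proof:* Write $X=X_i$. By Proposition 3.1, $EX(\tau_i)^2\le C\eta^2u_1$ and $\omega=O(\varepsilon)$.

Set $\sigma_{k+1}=\tau_{i-1}$. Let $\sigma_k\le\cdots\le\sigma_0$ be the times of the next $k+1$ events, with the sequence held at $\tau_i$ once switch $i$ occurs. Each $\sigma_l$ is $\mathcal F_{\sigma_{l+1}}$-measurable. Conditionally on $\mathcal F_{\sigma_{l+1}}$, the variable $X(\sigma_l)$ is thus Gaussian, with mean $\mu_l=X(\sigma_{l+1})+\sigma_{l+1}-\sigma_l$ and a variance $v_l^2$ given by (9).

Let $\Omega_l\in\mathcal F_{\sigma_{l+1}}$ be the event that the three quantities

$$|\tau_{<i}-\tau^*_{<i}|,\qquad|X(\sigma_{l+1})+\sigma_{l+1}-\tau_i^*|,\qquad\sigma_l-\tau_i^*$$

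are all at most $\sqrt\varepsilon$. Both $|\tau-\tau^*|$ and $\sup_t|X(t)+t-\tau_i^*|$ are $O(\varepsilon)$ in $L^2$, so $\Pr(\bigcap_l\Omega_l)\to1$.

Fix $\theta\in(0,1)$. Define $A_l=\{X(\sigma_l)\ge\theta^6\eta u_l\}$ for $1\le l\le k$, and let $A_{k+1}$ be the sure event. For large $\lambda$, on $A_{l+1}\cap\Omega_l$ we have

$$\mu_l<\eta u_l\quad\Longrightarrow\quad v_l\ge\theta^4\eta\sqrt{u_{l+1}}. \tag{22}$$

Indeed, the premise places $\sigma_l$ within $2\sqrt\varepsilon$ of $\tau_i^*$. For $l=k$, the conclusion follows from the second part of (10). For $l<k$, the wait $\sigma_l-\sigma_{l+1}$ is at least $(\theta^6-o(1))\eta u_{l+1}$, and we apply the first part of (10) to its final stretch of that length.

Call step $l$ *safe* if $\mu_l\ge\theta z_lv_l$, and *risky* otherwise. On $A_{l+1}\cap\Omega_l$, a safe step has $\mu_l\ge\theta^5\eta u_l$ by (22). The event $A_l$ can then fail only if $X(\sigma_l)<\theta\mu_l$, which has conditional probability at most $\exp(-(1-\theta)^2\theta^2z_l^2/2)$.

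On the same event, a risky step has $v_l\ge\theta^4\eta\sqrt{u_{l+1}}$. This follows from (22) if $\mu_l<\eta u_l$, and from $v_l>\mu_l/z_l$ otherwise. For large $\lambda$, a standard Gaussian variable exceeds $\theta z_l+1$ with probability at least $\exp(-\theta z_l^2/2)$. A risky step therefore satisfies

$$E_{\sigma_{l+1}}\big[(X(\sigma_l)^-)^2\big]\ge\theta^8\eta^2u_{l+1}\exp(-\theta z_l^2/2).$$

Lateness cannot be recovered: $X$ is a supermartingale after $\tau_{i-1}$, so $E(X(\sigma_l)^-)^2\le EX(\tau_i)^2\le C\eta^2u_1$. By (19),

$$\Pr\big(A_{l+1}\cap\Omega_l\cap\{\text{step }l\text{ is risky}\}\big)\le C'\exp(-(1-\theta)z_l^2/4).$$

Summing the bounds for safe and risky steps over $l$ shows that $\Pr(A_1)\to1$.

On $A_1\cap\{n_i<k\}$ we have $\tau_i=\sigma_1$, and so $X(\tau_i)\ge\theta^6\eta u_1$. By Chebyshev's inequality this event has probability $O(1/u_1)$, which proves the first assertion.

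Finally, let

$$A=A_1\cap\Omega_0\cap\{n_i\le k\}\cap\{\sigma_0\ge\tau_i^*-\sqrt\varepsilon\}.$$

This event belongs to $\mathcal F_{\sigma_1}$ and has probability $\Pr(n_i\le k)-o(1)$. On it, $\tau_i=\sigma_0$ and $\hat D_i=d_i+o(1)$ uniformly. If $\mu_0\ge(1-\theta)\theta^6\eta u_1$, then $\mu_0^2\ge\eta^2u_1$ for large $\lambda$. Otherwise $\sigma_0-\sigma_1\ge\theta^7\eta u_1$, and (10) gives $v_0^2\ge\theta^8\eta^2u_1$. In both cases

$$E_{\sigma_1}X(\tau_i)^2=\mu_0^2+v_0^2\ge\theta^8\eta^2u_1\quad\text{on }A.$$

Since $\theta<1$ was arbitrary, the second assertion follows. ■

We can now state the main result.

*Theorem 3.1:* Suppose that Assumptions 2.1–2.3 hold. Let $K=kN+r$ with $k\ge1$ and $0\le r<N$, and let $\lambda=2^{1-k}\ln(1/\varepsilon)$. Then, as $\lambda\to\infty$, uniformly in $k$,

$$R(K)=(1+o(1))\,\frac{\gamma_kQ}{2}\,\varepsilon^{4-2^{1-k}}\lambda^{1-2^{-k}}, \tag{23}$$

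where $\gamma_k=\prod_{l=1}^k(2^{l+1}-2)^{2^{-l}}$ and $Q$ is the sum of the $N-r$ smallest of the numbers

$$d_i\rho_i^4\,(s_i^2/\rho_i^4)^{2^{-k}},\qquad i=1,\ldots,N.$$

Moreover, for any budget $K=K(\varepsilon)$, we have $R(K)=O(\varepsilon^4)$ as $\varepsilon\to0$ if and only if

$$K\ge N\log_2\ln(1/\varepsilon)-O(1). \tag{24}$$

*Proof:* Solving (18) gives

$$u_1=\gamma_k\,(s_i^2/\rho_i^4)^{2^{-k}}\,\varepsilon^{-2^{1-k}}\lambda^{1-2^{-k}}.$$

The main term of (23) is thus half the sum of the $N-r$ smallest of the $N$ weights $d_i\eta^2u_1$. The ratios of these weights are bounded.

For the upper bound, run Algorithm 3.1 with $k+1$ updates for the $r$ switches of largest weight, and with $k$ updates for the others. An extra update halves $\lambda$, which makes the contribution of that switch negligible. Propositions 3.1 and 3.3 give the upper bound in (23) up to the factor $a^5$, and $a>1$ is arbitrary.

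For the lower bound, apply Proposition 3.4 to policies with regret at most $R(K)+\varepsilon^4$. With probability tending to one, every $n_i$ is at least $k$. Since $\sum_in_i\le kN+r$, at least $N-r$ of them then equal $k$. Summing the inequalities of Proposition 3.4 and using (14) gives (23).

If (24) fails, then the value of $\lambda$ for the budget $\max\{K,N\}$ tends to infinity along a sequence of values of $\varepsilon$. Since $R$ is nonincreasing and $\varepsilon^{-2^{1-k}}=\exp\lambda$, Eq. (23) gives $R(K)/\varepsilon^4\to\infty$ along that sequence.

If (24) holds, then $\lambda$ is bounded. Choose $\lambda_0$ so that (23) is correct within a factor of two whenever $\lambda\ge\lambda_0$. Decrease $k$, if necessary, until $\lambda\ge\lambda_0$ first holds. The new $\lambda$ is still bounded, so $R(K)=O(\varepsilon^4)$. ■

We close with an example and two remarks. Take $N=1$, $f_1=1$, $f_2=0$, $h_1(x)=h_2(x)=x$, $L(x)=x^2/2$, $x^*=-1$, and $T=2$. Then $\tau_1^*=1$, $d_1=1$, $\rho_1=1/2$, and $s_1^2=1/2$. The best single update therefore has regret asymptotic to $\frac18\varepsilon^3\sqrt{\ln(1/\varepsilon)}$.

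The double logarithm in (24) does not come from the quadratic convergence of Newton's method, since the lower bound permits exact optimization at every update. It arises because a wait of length $y$ moves the deadline by about $\varepsilon\sqrt y$. Iterating this map takes $\log_2\ln(1/\varepsilon)+O(1)$ steps to reach the scale $\varepsilon^2$.

The lower bounds concern a scheduler that polls its observer, as in [17]. They do not apply when the observer can itself trigger a switch, as it does under the tracking policy.

## IV. Conclusions

For small Gaussian noise and an informative output, near a nondegenerate schedule, we have determined how the performance of on-line timing control depends on the number of updates, down to the level $\varepsilon^4$. One Newton step per update is asymptotically optimal, and adaptive timing reduces the required number of updates from a power of $1/\varepsilon$ to $N\log_2\ln(1/\varepsilon)+O(1)$. Computing delays, process noise, changes to the mode sequence, and the behavior of the regret below order $\varepsilon^4$ are not treated here.
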